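# Optimal Convergence Rates of the Fixed Point Approach for Complementarity Problems

Claude

*Autonomous unpublished manuscript*

We study how fast the fixed point approach can solve linear complementarity problems with $M$-matrices when all linear algebra is free. The methods considered alternate linear maps, which may depend on the matrix but not on the data or the iterates, with rounds of absolute values whose arguments, at a solution, are linear forms in the modulus variables. For $M=I-P$ with $P$ substochastic, the least number of rounds that halves the error locally, in the maximum norm, is of order $\sqrt R$ up to a logarithmic factor. Here $R$ is the largest expected number of distinct states visited by the random walk of $P$. For the standard discrete obstacle problem in dimension $d\ge2$, no such method has a worst-case rate independent of the mesh size $h$. In three dimensions, over $o(h^{-2})$ rounds, none is asymptotically more than $1.75$ times as fast as the classical modulus iteration.

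## 1. INTRODUCTION

The change of variables of van Bokhoven [1] turns a complementarity problem into a fixed point equation whose only nonsmooth ingredient is the componentwise absolute value. Noor [2] built on it a general iteration with free matrix parameters, aimed at discretized free boundary problems, and gave sufficient conditions for convergence. Many related methods have followed, using splittings, preconditioners, several steps and several grids; see [3–6].

For a linear elliptic equation, a good preconditioner makes the iteration count independent of the mesh. One may hope that some choice of the free matrices does the same for the obstacle problem. We show that none does, and we estimate what the best choice can achieve.

We allow arbitrary linear operations that depend only on $M$, and count only sequential rounds of absolute values, subject to a consistency condition stated in Section 3. Within this class we prove the following.

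1. For $M=I-P$ with $P$ substochastic, symmetric or not, the least number of rounds that halves the maximum-norm error near every strictly complementary solution lies between $\sqrt R/9$ and $40\sqrt{R\log_2(2g)}$. The numbers $R$ and $g$ are explicit functions of $M^{-1}$. The method giving the upper bound is only local and needs very large storage.
2. For the model obstacle problem in dimension $d\ge3$, the worst-case convergence factor per round is at least $1-(c_d+o(1))\pi h$, where $c_3<1.75$. The modulus iteration attains $1-\pi h+O(h^2)$. The bound holds over $o(h^{1-d})$ rounds, and in the limit of infinitely many steps for stationary iterations with one modulus per unknown and polynomial storage. For $d=2$ there are similar bounds with an extra factor $\sqrt{\log(1/h)}$.
3. The factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the modulus iteration is optimal, in the same two senses, for an explicit family of symmetric $M$-matrices with condition number $\kappa$ and size tending to infinity.

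The usual lower bounds in optimization hide the matrix from the algorithm [7, 8]. Here the matrix is completely known, and the obstruction comes from the active set alone. Mesh dependence of a particular method, the primal-dual active set method, is studied in [9]. We know of no earlier bound that allows arbitrary preconditioning of a fixed complementarity problem.

Our proofs use the polynomial method of complexity theory [10, 11]. Arjevani and Shamir [12] used polynomial approximation in a related way, for oblivious optimization methods applied to a varying objective. Our slow instances have small scattered contact sets, in the spirit of Cioranescu and Murat [13].

Section 2 formulates the problem, and Section 3 describes the algorithms and their special cases. The results are stated and proved in Section 4.

## 2. PRELIMINARIES AND FORMULATIONS

We write $(\cdot,\cdot)$ for the inner product on $\mathbb R^n$ and $\mathbf 1$ for the vector of ones. Absolute values, positive parts and minima of vectors are taken componentwise. Given $M$ and $q$, the problem is to find $u$ such that

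$$u\ge0,\qquad v=Mu+q\ge0,\qquad (u,v)=0. \tag{2.1}$$

This is the case $A=0$ of the mildly nonlinear problem of [2], in which $v=Mu+q+A(u)$. Lower bounds for (2.1) therefore apply to that class as well.

Throughout, we assume that

$$M=I-P,\qquad P\ge0,\qquad P\mathbf 1\le\mathbf 1,\qquad \mu<1, \tag{2.2}$$

where $\mu$ is the spectral radius of $P$. Every nonsingular $M$-matrix $M_0$ takes this form after its columns are multiplied by the entries of $M_0^{-1}\mathbf 1$ and its rows are scaled. All principal minors of $M$ are positive, so (2.1) has exactly one solution for each $q$.

For a positive diagonal matrix $E$, the *modulus variable* of a solution is $x=u-Ev$. It satisfies

$$|x|=u+Ev,\qquad x^+=u. \tag{2.3}$$

A solution is *strictly complementary* if $u+v>0$. Its *active set* is then $S=\{i:u_i=0\}$. We write $s\in\{0,1\}^n$ for the indicator of $S$.

The matrix $P$ defines a random walk $X_0,X_1,\dots$, which moves from $i$ to $j$ with probability $P_{ij}$ and is killed with the remaining probability. Let $N$ be the number of distinct states it visits. With $G=M^{-1}$, the walk started at $i$ visits $j$ on average $G_{ij}$ times, and reaches $j$ with probability $G_{ij}/G_{jj}$. We put

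$$R=\max_i \mathbb E_iN=\max_i\sum_j\frac{G_{ij}}{G_{jj}},\qquad g=\max_jG_{jj}. \tag{2.4}$$

A finite walk $\gamma=(i_0,\dots,i_\ell)$ has length $\ell(\gamma)=\ell$, weight $w(\gamma)=P_{i_0i_1}\cdots P_{i_{\ell-1}i_\ell}$, and $N(\gamma)$ distinct states. It is *closed* if $\ell\ge1$ and $i_\ell=i_0$.

The *model obstacle problem* is the finite difference form of

$$u\ge0,\qquad -\Delta u+f\ge0,\qquad u(-\Delta u+f)=0\quad\text{in }(0,1)^d,$$

with zero boundary values. Let $1/h$ be an integer. The states are the $n=(1/h-1)^d$ interior grid points, and

$$P_{ij}=\frac1{2d}\ \text{ if $i,j$ are neighbours},\qquad P_{ij}=0\ \text{ otherwise}. \tag{2.5}$$

In this case $\mu=\cos\pi h$.

## 3. ALGORITHMS

The matrix $M$ is fixed. All coefficients below may depend on it in any way.

**Algorithm 3.1** ($k$-round scheme). Given a starting vector $u$ and the data $q$, compute, for $t=1,\dots,k$,

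$$a^t=\Lambda_t\big(u,q,|a^1|,\dots,|a^{t-1}|\big),$$

and return

$$\Psi(u,q)=\Lambda_{k+1}\big(u,q,|a^1|,\dots,|a^k|\big).$$

The $\Lambda_t$ are linear maps, and the vectors $a^t$ may have any finite length. Whenever $u$ solves (2.1), we require that

(i) $\Psi(u,q)=u$;

(ii) each component of each $a^t$ equals $\sum_i(\alpha_iu_i+\beta_iv_i)$.

The coefficients in (ii) depend on the component but not on $q$. They are not all zero, and $\alpha_i=0$ if and only if $\beta_i=0$.

In particular, (ii) holds if every argument, at a solution, is a fixed nonzero linear form in a modulus variable $u-Ev$. Different arguments may use different matrices $E$. Some such condition is necessary for a lower bound. The solution is a continuous piecewise linear function of $q$, so without (ii) it could be computed exactly in $\lceil\log_2(n+1)\rceil$ rounds [14].

**Algorithm 3.2** (stationary iteration). Given $z_0\in\mathbb R^m$, compute

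$$z_{t+1}=Hz_t+B\,|Cz_t+C'q|+B'q,\qquad t=0,1,\dots, \tag{3.1}$$

where $Cz_t+C'q\in\mathbb R^n$. We require a positive diagonal matrix $E$ and a linear map $Z$ such that, for every solution $(u,v)$ of (2.1) and every $q$, the vector $z=Z(u,v)$ is a fixed point of (3.1) and $Cz+C'q=u-Ev$.

### Special Cases

For $A=0$, with the scalar parameters absorbed into $E_t$, the iteration of [2] is

$$x_{t+1}=x_t^+-E_t\{Mx_t^++q+L_t(x_{t+1}-x_t)\}. \tag{3.2}$$

Start it at $x_0=u-E_0(Mu+q)$ and return the positive part of the last iterate. This gives Algorithm 3.1 if $E_t=E$ and the $L_t$ are arbitrary with $I+EL_t$ nonsingular, and also if $L_t=0$ and the $E_t$ are arbitrary. With constant $E$ and $L$ it is Algorithm 3.2.

Algorithm 3.1 also contains:

- modulus-based splitting methods [4], with any splitting;
- projection and Douglas–Rachford methods with diagonal parameters, and their versions with preassigned momentum or step sequences;
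- projected SOR, where a sweep with $p$ colours counts as $p$ rounds;
- multigrid cycles whose coarse absolute values act on restrictions of the modulus variable, plus corrections that vanish at the solution.

Any linear solver may be used between rounds at no cost. The class excludes coefficients computed from the iterates, as in line searches, Krylov methods and Newton methods. It also excludes the maxima over patches used in monotone multigrid [15].

Our benchmark is the following form of the modulus iteration [1, 3].

**Algorithm 3.3.** Let $M$ be symmetric, with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$, and let $\omega=\sqrt{\lambda_{\min}\lambda_{\max}}$. Compute

$$u_{t+1}=(\omega I+M)^{-1}\big(|\omega u_t-Mu_t-q|-q\big).$$

In the variable $x_t=u_t-(Mu_t+q)/\omega$, this is (3.2) with $E=I/\omega$ and $L=(M-\omega I)/2$. Each step is a one-round scheme, and the iteration is also an instance of Algorithm 3.2. Since $\big||a|-|b|\big|\le|a-b|$, each step contracts the norm $\|(\omega I+M)\,\cdot\,\|_2$ globally by the factor

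$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac{\lambda_{\max}}{\lambda_{\min}}. \tag{3.3}$$

For the model problem, $\rho=1-\pi h+O(h^2)$.

## 4. CONVERGENCE ANALYSIS

We use two measures of speed.

**Definition 4.1.** The *local factor* of a scheme $\Psi$ in a given norm is

$$e(\Psi)=\sup_q\ \limsup_{u\to u^*}\frac{\|\Psi(u,q)-u^*\|}{\|u-u^*\|},$$

where $q$ ranges over the data whose solution $u^*$ is strictly complementary. We write $e_\infty$ when the norm is the maximum norm. Let $k(M)$ be the least number of rounds of a scheme with $e_\infty\le1/2$.

A lower bound for $e(\Psi)$ is also a lower bound for the global error reduction factor. Applying a $k$-round scheme $j$ times gives a $jk$-round scheme $\Psi^j$, and $e(\Psi^j)\le e(\Psi)^j$.

A norm has *distortion* at most $D$ if some multiple of it lies between $\|\cdot\|_\infty$ and $D\|\cdot\|_\infty$. For such a norm,

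$$e_\infty(\Psi^j)\le D\,e(\Psi)^j. \tag{4.1}$$

**Definition 4.2.** Near the fixed point of a strictly complementary solution with active set $S$, the iteration (3.1) is affine, with matrix

$$T_S=H+B\Sigma C,\qquad \Sigma=\operatorname{diag}(\mathbf 1-2s).$$

Its *asymptotic factor* $r$ is the largest spectral radius of the matrices $T_S$, $S\subseteq\{1,\dots,n\}$.

The next two lemmas show that a fast method yields a good polynomial approximation to a function of the active set.

**Lemma 4.1.** *Let $\Psi$ be a $k$-round scheme and $i$ a state. There is a polynomial $p(s)$ of degree at most $k$ such that, for all $S$,*

$$\big|p(s)-\Pr\nolimits_i(\text{the walk never visits }S)\big|\le e_\infty(\Psi).$$

*Proof.* For small $\eta>0$ put

$$u^S_j=(1-s_j)\eta^j,\qquad v^S_j=s_j\eta^j,\qquad q^S=v^S-Mu^S.$$

This is a strictly complementary solution with active set $S$. By (ii), a component of $a^t$ takes there the value

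$$\sum_j\eta^j\big(\alpha_j(1-s_j)+\beta_js_j\big).$$

Let $j$ be the least index with $\alpha_j\ne0$; then $\beta_j\neq0$ too. For small $\eta$ the value is nonzero, and its sign is $(1-s_j)\operatorname{sgn}\alpha_j+s_j\operatorname{sgn}\beta_j$. One $\eta$ serves for all components and all $S$.

Thus, near $(u^S,q^S)$, each absolute value multiplies its argument by an affine function of $s$. Induction on the rounds gives

$$\Psi(u,q)=U(s)u+V(s)q$$

near this point, where the entries of $U$ and $V$ are polynomials of degree at most $k$. By Definition 4.1, $\|U(s)\|_\infty\le e_\infty(\Psi)$.

Let $\xi_j$ be the probability that the walk from $j$ never visits $S$. Then $0\le\xi\le\mathbf 1$, $\xi=0$ on $S$, and $M\xi=M\mathbf 1$ off $S$. Hence, for small $\delta$, the vector $u^S+\delta\xi$ solves (2.1) with data $q^S-\delta M\mathbf 1$. Condition (i) gives

$$\xi=U(s)\xi-V(s)M\mathbf 1.$$

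The polynomial $p(s)=-(V(s)M\mathbf 1)_i$ therefore satisfies $|p(s)-\xi_i|\le\|U(s)\xi\|_\infty\le e_\infty(\Psi)$. ∎

**Lemma 4.2.** *Suppose that Algorithm 3.2 has $r<1$, and let*

$$\Phi(S)=\sum_{\gamma\text{ closed, avoiding }S}\frac{w(\gamma)}{\ell(\gamma)}.$$

*For each $k\ge2$ there is a polynomial $p(s)$ of degree less than $k$ with $|p(s)-\Phi(S)|\le mr^k/(1-r)$ for all $S$.*

*Proof.* By (2.3), every complementary pair $u,v\ge0$ satisfies, with $q=v-Mu$,

$$Z(u,v)=HZ(u,v)+B(u+Ev)+B'q,\qquad CZ(u,v)+C'q=u-Ev.$$

These identities are linear in $(u,v)$, and complementary pairs span $\mathbb R^{2n}$. So they hold for all $(u,v)$. Taking $v=Mu$ and writing $Z_0u=Z(u,Mu)$, we obtain

$$(I-H)Z_0=B(I+EM),\qquad CZ_0=I-EM.$$

The determinant of $I-H-B\Sigma C$ is affine in each diagonal entry of $\Sigma$. Since $r<1$, it is positive whenever all these entries are $\pm1$. Averaging over the signs gives $\det(I-H)>0$. Also $\det(I+EM)>0$, because the principal minors of $M$ are positive. Consequently

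$$C(I-H)^{-1}B=(I-EM)(I+EM)^{-1},$$

and

$$\det(I-T_S)=\frac{\det(I-H)}{\det(I+EM)}\,\det\big(I+EM-\Sigma(I-EM)\big).$$

The last matrix has the rows of $2I$ on $S$ and those of $2EM$ on the complement $F$ of $S$. Its determinant is $2^n\det(I-P_{FF})\prod_{i\in F}E_{ii}$. Hence $\log\det(I-T_S)$ and $\log\det(I-P_{FF})$ differ by an affine function of $s$.

We now apply the expansion $-\log\det(I-T)=\sum_{j\ge1}\operatorname{tr}(T^j)/j$ to both matrices. For $P_{FF}$ it gives $\Phi(S)$. Thus

$$\Phi(S)=\text{(an affine function of }s)+\sum_{j\ge1}\frac{\operatorname{tr}(T_S^j)}{j}.$$

The $j$th term has degree at most $j$ in $s$, and absolute value at most $mr^j$. Keeping the terms with $j<k$ proves the lemma. ∎

We shall average these approximations over a random set $S$ that contains each state independently with probability $\theta$. The mean of a polynomial in $s$ is a polynomial in $\theta$ of no greater degree. A walk $\gamma$ avoids $S$ with probability $(1-\theta)^{N(\gamma)}$.

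Our first main result holds for every matrix of the form (2.2).

**Theorem 4.1.** *With $R$ and $g$ as in (2.4),*

$$\tfrac19\sqrt R\ \le\ k(M)\ \le\ 40\sqrt{R\log_2(2g)}.$$

*Proof of the lower bound.* Let a $k$-round scheme have $e_\infty\le1/2$, and choose $i$ with $\mathbb E_iN=R$. Apply Lemma 4.1 to $\Psi^4$ and average. This gives a polynomial $\bar p$ of degree at most $4k$ with

$$|\bar p(\theta)-\mathbb E_i(1-\theta)^N|\le\tfrac1{16},\qquad 0\le\theta\le1.$$

From the moment the walk finds its $j$th distinct state, it visits on average at most $R$ distinct states. Since $N(N+1)/2=\sum_{j=1}^N(N-j+1)$, the strong Markov property gives $\mathbb E_iN^2\le2R^2$. Therefore

$$\mathbb E_i(1-\theta)^N\le \mathbb E_ie^{-\theta N}\le1-\theta R+\theta^2R^2.$$

The right side equals $3/4$ at $\theta=1/(2R)$. Hence $\bar p(0)-\bar p(1/(2R))\ge1/8$, and $|\bar p'|\ge R/4$ somewhere in $[0,1]$.

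Markov's inequality states that a polynomial $f$ of degree $j$ satisfies $\max|f'|\le2j^2\max|f|$ on $[0,1]$. As $|\bar p-\frac12|\le\frac9{16}$, we get $|\bar p'|\le18k^2$. Thus $k^2\ge R/72$.

*Proof of the upper bound.* Put $\nu=\lfloor4R\rfloor$ and $L=\lceil\log_2(4g)\rceil$. We first construct a polynomial $Q$ of degree at most $11\sqrt{\nu L}$ such that

$$Q(0)=1,\qquad |Q(j)|\le\varepsilon_j:=4^{-L}\min\{1,(L/j)^2\}\quad(j=1,\dots,\nu). \tag{4.2}$$

Polynomials of this kind are known from small-error quantum search [16]. We give a construction because we need the decay in $j$.

If $L\ge\nu$, take $Q(j)=\prod_{l=1}^\nu(1-j/l)$. Otherwise let $b=\lceil\sqrt{11\nu/L}\,\rceil$, let $\mathcal T_b$ be the Chebyshev polynomial of degree $b$, and put

$$f(j)=\frac{\nu\,(1-\mathcal T_b(1-2j/\nu))}{2b^2j},\qquad Q(j)=f(j)^{L+2}\prod_{l=1}^L\Big(1-\frac jl\Big).$$

Here $f$ is a polynomial of degree $b-1$, with $f(0)=1$ and $0\le f(j)\le L/(11j)$ for $0<j\le\nu$. The product vanishes for $j=1,\dots,L$. For integers $j>L$ its absolute value is $\binom{j-1}{L}\le(ej/L)^L$. Since $4e<11$, (4.2) follows. Moreover $\deg Q\le L+3\sqrt{11\nu L}\le11\sqrt{\nu L}$. We also note that

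$$\sum_{j\ge1}\varepsilon_j\le2L\,4^{-L}\le2^{-L}\le\frac1{4g}.$$

Let $\tau$ be the first time at which the walk is killed or finds its $(\nu+1)$th distinct state. For $0\le t<\tau$ put

$$W_t=Q\Big(\sum_{j\in\{X_0,\dots,X_t\}}s_j\Big),\qquad W_{-1}=1.$$

For a vector $y$, define

$$c_i=\mathbb E_i\sum_{t<\tau}W_{t-1}\,y_{X_t}=\sum_jp_{ij}(s)\,y_j. \tag{4.3}$$

Since $\mathbb E_i\tau<\infty$, the $p_{ij}$ are well-defined polynomials of degree at most $\deg Q$.

Let $u^*$ be a strictly complementary solution with active set $S$, and let $u=u^*+\delta$ with $\delta$ small. Take $y=\min(u,v)$, where $v=Mu+q$. Then $y=\delta$ on $S$, and $y=\delta-P\delta$ off $S$. We give $\delta$ the value zero at the killed state. Telescoping and the Markov property yield

$$\delta_i-\mathbb E_i\big[W_{\tau-1}\delta_{X_\tau}\big]=\mathbb E_i\sum_{t<\tau}\big[W_{t-1}\delta_{X_t}-W_t(P\delta)_{X_t}\big].$$

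If $X_t\notin S$, then $W_t=W_{t-1}$, and the bracket on the right is $W_{t-1}y_{X_t}$. If $X_t\in S$, it is $W_{t-1}y_{X_t}-W_t(P\delta)_{X_t}$. As $|W_t|\le1$, we obtain

$$|\delta_i-c_i|\le\|\delta\|_\infty\Big(\Pr\nolimits_i(N>\nu)+\mathbb E_i\sum_{t<\tau}s_{X_t}|W_t|\Big).$$

The probability is at most $R/(\nu+1)\le1/4$. The $j$th distinct state of $S$ found by the walk is visited on average at most $g$ times. At each of these visits before time $\tau$ we have $|W_t|\le\varepsilon_j$. So the last expectation is at most $g\sum_j\varepsilon_j\le1/4$, and

$$\|u-c-u^*\|_\infty\le\tfrac12\|u-u^*\|_\infty.$$

It remains to compute $u-c$ by a scheme. The first round gives $y=(u+v-|u-v|)/2$, which vanishes at every solution. Let $z$ be any computed scalar that vanishes at every solution. One more round gives

$$|u_j-v_j+z|-|u_j-v_j|.$$

This again vanishes at every solution, and its arguments satisfy (ii). Near $u^*$ it equals $(1-2s_j)z$. Expand the $p_{ij}$ in monomials in the variables $1-2s_j$, and evaluate all terms of (4.3) in parallel. The resulting scheme satisfies (i) and (ii), and its number of rounds is at most

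$$1+11\sqrt{\nu L}\le1+11\sqrt{12R\log_2(2g)}\le40\sqrt{R\log_2(2g)}.\qquad∎$$

The largest row sum of $G$ is at least $1/(1-\mu)$, so $R\ge1/(g(1-\mu))$. For symmetric $M$ this gives

$$k(M)\ge\tfrac19\sqrt{\kappa/(2g)}.$$

Thus, whenever $g$ is bounded, no preconditioning removes the factor $\sqrt\kappa$ from the number of rounds. When $g$ is large, a gain is possible. For the model problem with $d=1$ we have $R\le n$ and $g\le n$. So $O(\sqrt{n\log n})$ rounds suffice locally, while Algorithm 3.3 needs a number of order $n$.

To obtain rates with explicit constants, we replace Markov's inequality by a Fourier coefficient. Put

$$b_k(N)=4^{-N}\binom{2N}{N+k}.$$

For $N\ge\max(k,1)$ we have $1/(2\sqrt N)\le b_0(N)\le1$, and the ratio

$$\frac{b_k(N)}{b_0(N)}=\prod_{j=1}^k\Big(1+\frac{2j-1}{N-j+1}\Big)^{-1}$$

increases with $N$. Hence, for $1\le k\le\nu\le N\le n$,

$$b_k(N)\ge\frac{b_k(\nu)}{2\sqrt n},\qquad b_k(\nu)\ge\frac1{2\sqrt\nu}\exp\Big(-\frac{k^2}{\nu-k+1}\Big). \tag{4.4}$$

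**Lemma 4.3.** *Suppose that the closed walks of length $\ell$ with at least $\nu$ distinct states have total weight at least $W>0$. Let $2\le k\le\nu$, and put*

$$\Theta=\frac{W\,b_k(\nu)}{2\ell\,n^{3/2}}.$$

*Then every scheme with fewer than $k$ rounds has $e_\infty\ge\Theta$. Every stationary iteration with $r<1$ has $mr^k/(1-r)\ge\Theta$.*

*Proof.* Put $\theta=\sin^2(\vartheta/2)$. Then

$$(1-\theta)^N=b_0(N)+2\sum_{j\ge1}b_j(N)\cos j\vartheta,$$

and a polynomial in $\theta$ of degree less than $k$ is orthogonal to $\cos k\vartheta$ on $[0,2\pi]$. Suppose such a polynomial is within $\varepsilon$ of $\sum_N\pi_N(1-\theta)^N$ on $[0,1]$, where $\pi_N\ge0$ and $N\le n$. Integrating the difference against $\cos k\vartheta$ and using (4.4), we get

$$\varepsilon\ge\sum_N\pi_Nb_k(N)\ge\frac{b_k(\nu)}{2\sqrt n}\sum_{N\ge\nu}\pi_N.$$

Some state $i$ starts closed walks of the given kind of total weight at least $W/n$, so $\Pr_i(N\ge\nu)\ge W/n$. Averaging Lemma 4.1 now proves the first assertion. In the average of $\Phi$, the terms with $N\ge\nu$ have total coefficient at least $W/\ell$. Averaging Lemma 4.2 proves the second. ∎

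We turn to the obstacle problem. Let $p_j$ be the probability that simple random walk on $\mathbb Z^d$ is at its starting point after $j$ steps. We use the standard bound $p_j=O(j^{-d/2})$; see [17]. For $d\ge3$ put

$$g_d=\sum_{j\ge0}p_j,\qquad c_d=\sqrt{2g_d}.$$

It is classical that $g_3=1.516\ldots$, so $c_3=1.741\ldots$.

**Theorem 4.2.** *Consider the model problem (2.5), with $d$ fixed and $h\to0$. For each $h$, let $\Psi$ be a scheme with $k\ge1$ rounds. Measure its local factor in a norm whose distortion is at most a fixed power of $1/h$. Let $r$ be the asymptotic factor of a stationary iteration with state dimension $m$.*

(a) *If $d\ge3$, then*

$$e(\Psi)\ge\exp\big(-(c_d+o(1))\pi hk\big)\quad\text{for } k=o(h^{1-d}),$$

$$r\ge1-(c_d+o(1))\pi h\quad\text{for }\log m=o(h^{2-d}).$$

(b) *If $d=2$, then*

$$e(\Psi)\ge\exp\big(-O(hk\sqrt{\log(1/h)})\big)\quad\text{for }k\le h^{-1}\sqrt{\log(1/h)},$$

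$$r\ge1-O\big(h\sqrt{\log(1/h)}\big)\quad\text{for }m\le h^{-O(1)}.$$

*Proof.* We first find closed walks with many distinct states.

The eigenvalues of $P$ are $d^{-1}\sum_{l=1}^d\cos(\pi hj_l)$, with $1\le j_l<1/h$. The largest is $\mu$. Its unit eigenvector $\phi$ has the value $(2h)^{d/2}\prod_l\sin\pi y_l$ at the grid point $y$, so $\phi\ge h^{3d/2}$. The grid is bipartite, and $-\mu$ has the eigenvector obtained by changing the sign of $\phi$ on one colour class. All other eigenvalues have modulus at most $\mu(1-ch^2)$, for some $c>0$ depending only on $d$.

It follows that there is an even number $t'$ of order $h^{-2}\log(1/h)$ such that, for $i,j$ of the same colour,

$$(P^{t'})_{ij}\ge\mu^{t'}\big(2\phi_i\phi_j-(1-ch^2)^{t'}\big)\ge\mu^{t'}\phi_i\phi_j. \tag{4.5}$$

Let $t$ be even. Run the Markov chain with transition probabilities $P_{ij}\phi_j/(\mu\phi_i)$ for $t$ steps, starting from the distribution $(\phi_i^2)$. A path $\gamma$ from $i$ to $j$ has probability $\mu^{-t}\phi_i\phi_jw(\gamma)$. Given that the chain reaches a state, it visits that state on average at most

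$$\Gamma=\max_i\sum_{j=0}^t\mu^{-j}(P^j)_{ii}$$

times. The path has $t+1$ positions, so its expected number of distinct states is at least $\nu=\lfloor t/\Gamma\rfloor$. This number is an integer not exceeding $t+1$. It is therefore at least $\nu$ with probability at least $1/(t+1)$.

Close each such path with $t'$ further steps, and use (4.5). We see that Lemma 4.3 applies with

$$\ell=t+t',\qquad \nu=\lfloor t/\Gamma\rfloor,\qquad W=\frac{\mu^{t+t'}}{t+1}. \tag{4.6}$$

The quantity $\mu^{-j}(P^j)_{ii}$ is zero for odd $j$. By the spectral decomposition, it is nonincreasing along even $j$. Also $(P^j)_{ii}\le p_j$. Hence, for every even $t_0\ge2$,

$$\Gamma\le\mu^{-t_0}\Big(\sum_{j\le t_0}p_j+O\big(t\,t_0^{-d/2}\big)\Big). \tag{4.7}$$

*Case $d\ge3$.* Let $K$ be an integer with $\log(1/h)=o(hK)$ and $K=o(h^{1-d})$. Choose $t\sim c_dK/(\pi h)$. Then $t=o(h^{-d})$, so we can choose $t_0=o(h^{-2})$ with $t=o(t_0^{d/2})$. Now (4.7) gives $\Gamma\le g_d+o(1)$, and hence

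$$\nu\ge(1-o(1))\frac{2K}{c_d\pi h}.$$

In particular $K=o(\nu)$. Since $-\log\mu\sim\pi^2h^2/2$, each of $-t\log\mu$ and $K^2/(\nu-K+1)$ is at most $(c_d/2+o(1))\pi hK$. The remaining factors in $\Theta$, including $\mu^{t'}$, are bounded below by a fixed power of $h$. By (4.4) and (4.6), Lemma 4.3 with index $K$ gives

$$\Theta\ge\exp\big(-(c_d+o(1))\pi hK\big). \tag{4.8}$$

Given $\Psi$, take $j=\lceil h^{-3/2}/k\rceil$ and $K=jk+1$, which satisfies both conditions on $K$. By (4.1), $e(\Psi)^j\ge\Theta/D$. Since $\log D=o(hK)$, taking $j$th roots in (4.8) proves the first inequality of (a).

For the second we may assume $r\le1-h$, since otherwise it already holds. Choose $K=o(h^{1-d})$ with $\log m+\log(1/h)=o(hK)$. Then $r^K\ge h\Theta/m$, and (4.8) gives the assertion.

*Case $d=2$.* Take $t=t'$, and $t_0$ of order $h^{-2}$. Then (4.7) gives $\Gamma=O(\log(1/h))$, so $\nu$ is at least a constant multiple of $h^{-2}$. Put $k_0=h^{-1}\sqrt{\log(1/h)}$. For every index $K$ between $k_0$ and $3k_0$, (4.4) and (4.6) give $\Theta\ge h^{O(1)}$.

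Taking $j=\lceil k_0/k\rceil$ and $K=jk+1$, we find $e(\Psi)^j\ge h^{O(1)}$. If $r\le1-h$, taking $K=\lceil k_0\rceil$ gives $r^K\ge h^{O(1)}$. Taking roots proves (b). ∎

The maximum, Euclidean and energy norms all qualify in Theorem 4.2, as does the norm in which Algorithm 3.3 contracts. In three dimensions, let $\varepsilon\le1/2$ satisfy $\log(1/\varepsilon)=o(1/h)$. Algorithm 3.3 reduces the error in its norm by the factor $\varepsilon$ in $(1+o(1))\log(1/\varepsilon)/(\pi h)$ rounds. Every scheme needs more than $57\%$ of that number in the worst case, once $h$ is small.

In particular, a multigrid cycle of the kind described in Section 3, with $O(\log(1/h))$ rounds, has worst-case factor at least $1-O(h\log(1/h))$ for $d\ge3$. This is compatible with fast convergence for particular data.

Our last result shows that the factor (3.3) cannot be improved as a function of $\kappa$.

**Theorem 4.3.** *Fix $\kappa>1$, let $\rho$ be given by (3.3), and let*

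$$M=I-\frac{1-1/\kappa}{n}\,\mathbf 1\mathbf 1^{\mathsf T},$$

*a symmetric $M$-matrix with condition number $\kappa$. As $n\to\infty$, every scheme with $1\le k=o(n)$ rounds satisfies $e(\Psi)\ge(\rho-o(1))^k$, in any norm with distortion at most a fixed power of $n$. Every stationary iteration with $\log m=o(n)$ satisfies $r\ge\rho-o(1)$.*

*Proof.* Put $a=\kappa^{-1/2}$. Let $K=o(n)$ with $\log n=o(K)$, and take $\ell=\nu=\lceil K/a\rceil$. The closed walks of length $\nu$ with $\nu$ distinct states have total weight

$$W=(1-a^2)^\nu\prod_{j<\nu}(1-j/n)=(1-a^2)^\nu e^{-o(K)}.$$

By Stirling's formula,

$$b_K(\nu)=(1+a)^{-(1+a)\nu}(1-a)^{-(1-a)\nu}e^{o(K)}.$$

Lemma 4.3 with index $K$ therefore gives

$$\Theta=\Big(\frac{1-a}{1+a}\Big)^{a\nu}e^{o(K)}=\rho^Ke^{o(K)}.$$

For a scheme, apply (4.1) with $j=\lceil\sqrt n/k\rceil$ and $K=jk+1$, and take $j$th roots. For a stationary iteration we may assume $r\le\rho$. Choose $K$ so that also $\log m=o(K)$, and take $K$th roots in $r^K\ge(1-\rho)\Theta/m$. ∎

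## 5. CONCLUSION

For the schemes of Algorithm 3.1, we have determined the best local speed for every matrix of the form (2.2), up to a constant and a factor $\sqrt{\log_2(2g)}$. It is governed by the number of distinct states visited by the associated random walk. For the model obstacle problem in three or more dimensions, arbitrary preconditioning and memory gain only a small constant factor over the classical modulus iteration, within the limits on rounds and storage in Theorem 4.2.

A method whose rate is independent of the mesh for all data must therefore leave this class. Methods outside it can be faster. For example, the interior point method of Vladu [18] needs about $n^{1/3}$ iterate-dependent linear solves for symmetric $M$-matrices, up to logarithmic factors. For $d=2$ this is about $h^{-2/3}$, which is below our bound.

We have not shown that the upper bound of Theorem 4.1 can be attained globally or with moderate storage. It also remains open whether the lower bounds survive when a few scalar coefficients are chosen adaptively, as in Krylov acceleration.
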